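# Node-Based Multiple Graph Learning: Sharp Thresholds for Exact Recovery of Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Related graphs often differ only in the connections of a few nodes, and learning them jointly should then save samples. In this paper, we determine how many samples are needed. We consider $K\ge2$ Erdős–Rényi graphs on $n$ nodes, with average degree $n^{\delta+o(1)}$ for some $\delta>0$, that differ at $n^{\beta+o(1)}$ nodes. Each graph is observed through Gaussian signals from a slowly varying low-pass filter. We prove a lower bound, with an explicit constant, on the sample size needed by any estimator to recover the graphs exactly. The bound is attained in polynomial time, given the edge density and three numbers describing the filter. It shows that views beyond the fifth never lower the threshold. We then analyze the smoothness-based estimator PN-TVL for two views, fixed edge density and $n^{o(1)}$ perturbed nodes. With the best choice of its hyperparameters and edge cutoff, it needs asymptotically $3/2$ times the optimal sample size.

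## 1 Introduction

Graphs that cannot be observed directly are often inferred from signals on their nodes. When the signals are collected under several conditions, each condition has its own graph, or view. A natural model is that the views agree except at a few rewired nodes (Mohan et al., 2014).

The paper *Node-Based Multiple Graph Learning with Theoretical Guarantees*, cited below as [NB], combines this model with smoothness-based Laplacian learning. Its estimator, PN-TVL, recovers edges more accurately than competing methods on node-perturbed Erdős–Rényi (ER) graphs. However, its error bound ([NB], Theorem 5.1) has a term that does not vanish with the sample size, and there is no lower bound. The analysis therefore leaves open whether PN-TVL can recover the graphs exactly, whether another method needs fewer samples, and what the proposed extension to more views would gain.

In this paper, we answer these questions for the ER model with Gaussian signals. Our filter assumption covers the pseudoinverse and Tikhonov filters of [NB], but not its heat filter. The main contributions are:

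- A lower bound with the exact constant, for every fixed number of views and all polynomial scalings of the degree and of the number of perturbed nodes.
- A polynomial-time decoder that attains this bound without knowing the perturbed nodes. It uses the edge density and three numbers describing the filter.
- The exact threshold of PN-TVL over all hyperparameters, for fixed edge density and $n^{o(1)}$ perturbed nodes. In our normalization it is $4$, whereas the optimum is $8/3$.

## 2 Background

### 2.1 Related Work

Smoothness-based graph learning goes back to Dong et al. (2016) and Kalofolias (2016), and the node-based penalty to Mohan et al. (2014). For multiple graphs, Navarro et al. (2022), [NB] and Banerjee et al. (2025) give recovery conditions or upper bounds on the error. Yan & Levin (2025) obtain minimax rates for locating perturbed nodes from noisy adjacency matrices with a shared low-rank part. For a single sparse Gaussian graphical model, the sample complexity of edge recovery is known up to constant factors (Wang et al., 2010; Misra et al., 2020). These results do not give a sharp constant for the present problem.

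Our proofs draw on the recovery of graphs hidden in independent edge weights (Bagaria et al., 2020; Ding et al., 2020; Hou & Liu, 2026). From that literature we take degree-constrained decoding and the decomposition of errors into alternating trails. Boundaries of the form $(\sqrt h+\sqrt{h'})^2$ are familiar from variable selection (Butucea et al., 2018), and the two-level union bound in Appendix C.3 follows an idea from Derrida (1985). In our problem, the degrees are observed with noise, and each one involves both shared and view-specific edges.

### 2.2 Notations

We write $J$ for the all-one matrix, $M_i$ for row $i$ of $M$, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. View $k$ has adjacency matrix $A^k$, degrees $\deg_i^k$ and Laplacian $L^k$. Limits are taken as $n\to\infty$, and "whp" means with probability tending to one. Constants $C$ may change from line to line.

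## 3 Smoothness Based Graph Learning

A smooth signal is obtained by applying a low-pass filter $\varphi(L)$ to a standard Gaussian vector, and possibly adding white Gaussian noise. Its covariance is $g(L)$, where $g$ is $\varphi^2$ plus the noise variance.

Let $\widehat\Sigma^k$ be the sample covariance of view $k$. For $\gamma_1,\gamma_2>0$ and $\gamma_3\ge0$, PN-TVL minimizes

$$
\sum_{k=1}^2\Big[\langle\widehat\Sigma^k,\widehat L^k\rangle+\gamma_1\sum_{i\ne j}(\widehat L^k_{ij})^2-\gamma_2\sum_i\log\widehat L^k_{ii}\Big]+\gamma_3\sum_i\|V_i\| \tag{3.1}
$$

over weighted Laplacians $\widehat L^1,\widehat L^2$ and matrices $V$ with $\widehat L^1-\widehat L^2=V+V^\top$. This is a convex program, and the optimal Laplacians are unique. We say that PN-TVL *recovers the graphs with cutoff* $\tau\ge0$ if, in both views, the pairs with $-\widehat L^k_{ij}>\tau$ are exactly the true edges.

## 4 Problem Formulation: Exact Recovery in the Perturbed Node Model

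Let $S$ be an unknown set of $r$ nodes. A pair of nodes is *shared* if it avoids $S$, and *private* otherwise. Each shared pair receives one Bernoulli$(p)$ edge indicator, used in all $K$ views. Each private pair receives a separate Bernoulli$(p)$ indicator in each view. All indicators are independent. For $K=2$, this is the ER model of [NB] with rows redrawn at density $p$.

For each view, we independently observe $d$ independent $\mathcal N(0,g(L^k))$ signals. The goal is to recover all the $A^k$. Put

$$
D=np,\qquad \kappa=\frac{|g'(D)|}{g(D)},\qquad \chi=\frac{g''(D)}{2g'(D)},\qquad \theta^2=\kappa^2d .
$$

The component of a signal along the constant vector is independent of the graphs and of the rest of the signal. It also does not enter (3.1). We replace it by a fresh $\mathcal N(0,g(D))$ variable, so that the covariance becomes $\Sigma^k=g(L^k+pJ)$.

With $T^k=(g(D)I-\widehat\Sigma^k)/|g'(D)|$, define estimates of the edge indicators and degrees by

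$$
Y^k_{ij}=p-T^k_{ij}\quad(i\neq j),\qquad y^k_i=(n-1)p+T^k_{ii}-\chi\big[(T^k_{ii})^2+D(1-p)\big].
$$

Let $\bar Y$ be the average of the $Y^k$. The decoder uses the costs

$$
f^k_e(a)=\tfrac{\theta^2}{2}(Y^k_e-a)^2,\qquad f^k_i(m)=\tfrac{\theta^2}{4}(y^k_i-m)^2,\qquad \pi=\log\tfrac{1-p}{p}.
$$

**Algorithm 1: Two-stage decoder**

1. Let $\widehat S$ consist of the nodes $i$ with $\#\{j:\bar Y_{ij}\ge1-\frac1{4K}\}\le np^K+\frac n4(p-p^K)$.
2. For $j\notin\widehat S$, set
$$
F_j(m)=\sum_k\min_{a\in\{0,1\}^{\widehat S}}\Big[\sum_{v\in\widehat S}\big(f^k_{vj}(a_v)+\pi a_v\big)+f^k_j\Big(m+\sum_va_v\Big)\Big].
$$
Find a graph $Z$ on $\widehat S^c$ minimizing $\sum_e\big[\pi Z_e+\sum_kf^k_e(Z_e)\big]+\sum_jF_j(\deg_j Z)$.
3. For each $k$, output a graph $Z'$ that agrees with $Z$ on $\widehat S^c$ and minimizes $\sum_e[\pi Z'_e+f^k_e(Z'_e)]+\sum_if^k_i(\deg_iZ')$.

## 5 Theoretical Analysis

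We use the following assumptions.

**(A1)** The number $K\ge2$ is fixed, $p$ is bounded away from $1$, and $1\le r\le n/2$. Moreover, $D=n^{\delta+o(1)}$ and $r=n^{\beta+o(1)}$ for fixed $\delta\in(0,1]$ and $\beta\in[0,1]$.

**(A2)** The function $g\ge0$, which may depend on $n$, is $C^3$ on $[D/2,2D]$. It satisfies $g(D)>0$, $g'(D)<0$ and $\kappa=O(1/D)$. On this interval, $|g''|=O(|g'(D)|/D)$ and $|g'''|=O(|g'(D)|/D^2)$.

**(A3)** The sample size per view is $d=\lceil 2c\,\kappa^{-2}\log n\rceil$ for a fixed $c>0$.

Assumption (A2) holds for $\varphi(L)=L^\dagger$, $(L^\dagger)^{1/2}$ and $(I+\alpha L)^{-1}$, with any noise variance. It holds for $e^{-\alpha L}$ if $\alpha=O(1/D)$, but not for fixed $\alpha$.

Let $\lambda=\beta+\delta$ and $c^*=\max\{c_1,c_2,c_3\}$, where

$$
c_1=\frac{(\sqrt2+\sqrt{1+\delta})^2}{2K},\qquad
c_2=\frac{(\sqrt{1+\beta}+\sqrt\lambda)^2}{2},\qquad
c_3=\begin{cases}\frac23(1+\sqrt\lambda)^2,&\lambda\le1,\\[2pt] \frac43(1+\lambda),&\lambda\ge1.\end{cases}
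$$

**Theorem 5.1.** *Assume (A1)–(A3).*

*(a) If $c<c^*$, every estimator whp fails to recover $(A^1,\dots,A^K)$, even if it is given $S$, $p$ and $g$.*

*(b) If $c>c^*$, Algorithm 1 whp recovers $S$ and all the $A^k$. It runs in polynomial time and uses only the data and $p,g(D),g'(D),g''(D)$.*

The three terms correspond to three errors: changing a shared pair, changing a private pair, and moving an edge of a perturbed node to another neighbor. Each is the largest term for some parameters.

Only $c_1$ decreases with $K$. Since $\sqrt2+\sqrt{1+\delta}\le(1+\sqrt2)(1+\sqrt\delta)$, we have $c_1<c_3$ whenever $K\ge5$. Thus views beyond the fifth never lower the threshold, although the fifth does when $\lambda$ is small. For fixed $p$, two views already reach the limit $c^*=4(2+\beta)/3$.

**Theorem 5.2.** *Assume (A1)–(A3), with $K=2$, $p$ fixed and $r=n^{o(1)}$.*

*(a) If $c<4$, then whp there is no choice of $\gamma_1,\gamma_2,\gamma_3,\tau$ for which PN-TVL recovers the graphs.*

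*(b) If $c>4$, there are deterministic $\gamma_1,\gamma_2,\gamma_3,\tau$ for which PN-TVL whp recovers the graphs, and the $r$ rows of $V$ of largest norm are those indexed by $S$.*

Part (a) allows the hyperparameters to depend on both the data and the true graphs, so it covers any grid search. Since $c^*=8/3$ in this regime, the sample size of PN-TVL can be reduced by a factor of $3/2$, and by no more.

## 6 Conclusions

We found the sharp threshold for recovering node-perturbed ER graphs from Gaussian signals under (A1) and (A2). For dense graphs with few perturbed nodes, PN-TVL achieves exact recovery with a suitable cutoff, but needs 50% more samples than necessary. Its threshold for sparse graphs or for polynomially many perturbed nodes remains open, as does the case of a heat filter with a fixed parameter.

# Appendix

## A Some Results on the Sample Covariance

Fix a view and omit its index. Write the data matrix as $\Sigma^{1/2}\Xi$, where $\Xi$ is standard Gaussian, independent of the graphs, and has rows $\xi_i\in\mathbb R^d$. Define

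$$
N=\frac{\Xi\Xi^\top/d-I}{\kappa},\qquad \nu_{ij}=\frac{\langle\xi_i,\xi_j\rangle}{\kappa\|\xi_i\|\|\xi_j\|}\quad(i\ne j).
$$

Note that $\theta^2=(2c+o(1))\log n$ and $d\ge n^{2\delta-o(1)}$.

**Lemma A.1.** *(a) For symmetric $B$ with $\|B\|_F=O(1)$, and $t=O(\log n)$,*
$$
\log\mathbb E\,e^{t\langle B,N\rangle}=(1+o(1))\,t^2\|B\|_F^2/\theta^2 .
$$
*Hence whp $|\langle B,N\rangle|\le C\|B\|_F$ for all $B$ in any polynomially large family independent of $\Xi$.*

*(b) The $N_{ii}$ are independent of each other and of $(\nu_{ij})$. The $\nu_e$ on the edges of any forest are independent. Each $\theta\nu_e$ has bounded sub-Gaussian norm.*

*(c) For fixed $z>0$, $\mathbb P(\pm\nu_{ij}\ge z)=n^{-cz^2+o(1)}$ and $\mathbb P(\pm N_{ii}\ge z)=n^{-cz^2/2+o(1)}$.*

*Proof.* Put $M=tB/(\kappa d)$, which has norm $O(\kappa)$. The left side of (a) equals $-\frac d2\log\det(I-2M)-d\operatorname{tr}M=(1+o(1))d\|M\|_F^2$. Chernoff's bound gives the second claim.

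For (b), the lengths and directions of the $\xi_i$ are independent, and the directions are uniform. Independence on a forest follows by removing leaves one at a time. Also, $\theta\nu_{ij}$ is distributed as $\sqrt d\,\xi_{11}/\|\xi_1\|$, a sub-Gaussian variable.

This representation and the concentration of $\|\xi_1\|$ give the first part of (c). The second is Cramér's moderate deviation theorem for $\chi^2_d$, at $O(\sqrt{\log n})$ standard deviations. ∎

**Lemma A.2.** *Let $\epsilon_n=D^{-1/2}\log^{3/2}n$. Whp, $\|A-pJ\|=O(\sqrt{D\log n})$, all entries of $N$ are $O(1)$, and uniformly in $i\ne j$,*
$$
Y_{ij}=A_{ij}+N_{ij}+O(\epsilon_n),\qquad N_{ij}=\nu_{ij}+O(\epsilon_n),
$$
$$
y_i=\deg_i-N_{ii}+O(\epsilon_n),\qquad T_{ii}=\deg_i-D+O(\log n).
$$

*Proof.* Write $L+pJ=DI+E$, so that $E_{ij}=p-A_{ij}$ and $E_{ii}=\deg_i-(n-1)p$. By the scalar and matrix Bernstein inequalities, $\|A-pJ\|$, $\|E\|$ and $\max_{i\ne j}|(E^2)_{ij}|$ are whp $O(\sqrt{D\log n})$. Also,
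$$
(E^2)_{ii}=E_{ii}^2+(n-1)p(1-p)+(1-2p)E_{ii}.
$$
Let $R=(\Sigma/g(D))^{1/2}$, so that $\|R-I\|=O(\epsilon_n)$. Taylor's theorem and (A2) give
$$
T=E+\chi E^2-RNR+O(\epsilon_n)
$$
in spectral norm, where $\chi=O(1/D)$. By Lemma A.1(a), the entries of $N$ are $O(1)$ and those of $RNR-N$ are $O(\epsilon_n)$. Reading off the entries gives the claims about $Y$, $T$ and $y$. Finally, $\|\xi_i\|^2/d=1+\kappa N_{ii}$ gives $N_{ij}=\nu_{ij}(1+O(\kappa))$. ∎

We work on this event from now on.

A *flip* adds or deletes either a shared edge in all views, or a private edge in one view. A *pattern* is a set of $O(1)$ flips, together with a choice of the node costs $f_i^k$ to be counted. It is *admissible* if it adds only non-edges and deletes only edges.

The *energy* of an admissible pattern is the resulting change in the edge costs, the $\pi$ terms and the counted node costs, divided by $\log n$. A shared edge pays $\pi$ once. Suppose the pattern has $n_+$ additions and $n_-$ deletions. Let $B^k$ be the change in $L^k$, with uncounted diagonal entries set to zero, and put $\mu=\sum_k\|B^k\|_F^2$. Lemmas A.1 and A.2 give

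$$
\text{energy}=\frac{c\mu}{2}+(1-\delta)(n_+-n_-)-G+o(1), \tag{A.1}
$$

where $G=-c\sum_k\langle B^k,N^k\rangle$ satisfies $\mathbb E\,n^{tG}=n^{t^2c\mu/2+o(1)}$ for fixed $t$.

**Lemma A.3.** *(a) Consider at most $n^{h+o(1)}$ patterns with given $n_+,n_-,\mu$. For $t\in[0,1]$, let*
$$
\Psi=h-(1-\delta)\big(tn_++(1-t)n_-\big)-t(1-t)\frac{c\mu}2 .
$$
*If $\Psi+tz<0$, then whp every admissible one has energy greater than $z$.*

*(b) Whp, every admissible pattern with a given bound on its size and all node costs counted multiplies the posterior probability of the true graphs, given $S$, by $n^{-\mathrm{energy}+o(1)}$.*

*Proof.* A pattern is admissible with probability at most $p^{n_-}$, independently of the $N^k$. Part (a) follows from (A.1), Chernoff's bound and a union bound.

For (b), the prior ratio is $n^{-(1-\delta)(n_+-n_-)+o(1)}$. For symmetric $U,U'$ with eigenpairs $(a_i,u_i)$ and $(a'_j,u'_j)$, and any function $\psi$,
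$$
\|\psi(U)-\psi(U')\|_F^2=\sum_{i,j}\big(\psi(a_i)-\psi(a'_j)\big)^2\langle u_i,u'_j\rangle^2\le \operatorname{Lip}(\psi)^2\|U-U'\|_F^2 .
$$
Apply this to $1/g$ minus its tangent at $D$, on the interval $D\pm C\sqrt{D\log n}$. If $\Sigma'$ is the modified covariance of a view, we obtain
$$
Q:=\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}-I=\kappa(B+B'),\qquad \|B'\|_F=o(1).
$$
By Lemma A.1(a), uniformly over the patterns, the log-likelihood ratio of that view is
$$
\tfrac d2\big[\log\det(I+Q)-\langle Q,I+\kappa N\rangle\big]=-\tfrac{\theta^2}4\|B\|_F^2-\tfrac{\theta^2}2\langle B,N\rangle+o(\log n).
$$
Sum over the views and compare with (A.1). ∎

## B Proof of Theorem 5.1(a)

The posterior mode maximizes the probability of exact recovery. By Lemma A.3(b), it suffices to find whp an admissible pattern whose energy, with all node costs counted, is below a negative constant. Since samples can be discarded, we may take $c$ slightly below $c^*$.

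**Case $c^*=c_3$.** We use view 1 only, and put $M=3c/2$. Choose $(a,b)$ slightly below $(1,\lambda)$ if $\lambda\le1$, and slightly below $(\frac{1+\lambda}2,\frac{1+\lambda}2)$ otherwise. Then $\sqrt a+\sqrt b>\sqrt M$, and

$$
a+b<1+\lambda,\qquad a<1+\beta,\qquad b<\lambda,\qquad a+b/3<2. \tag{B.1}
$$

Let $z=\sqrt{a/M}$ and $z'=\sqrt{b/M}$. The sets $U=\{j\notin S:N_{jj}\le-z\}$ and $U'=\{l\notin S:N_{ll}\ge z'\}$ whp have sizes $n^{1-a/3+o(1)}$ and $n^{1-b/3+o(1)}$. Condition on them.

Let $X$ count the triples $(v,j,l)\in S\times U\times U'$ for which both events
$$
\{A_{vj}=0,\ \nu_{vj}\ge z\},\qquad \{A_{vl}=1,\ \nu_{vl}\le-z'\}
$$
occur. Their probabilities are $q=n^{-2a/3+o(1)}$ and $q'=n^{\delta-1-2b/3+o(1)}$.

By Lemma A.1(b), two triples are independent unless they share an edge of the path $j,v,l$ or form a four-cycle. For a four-cycle, we bound the joint probability by dropping one event of the first kind. Hence
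$$
\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\frac1{r|U||U'|qq'}+\frac1{r|U|q}+\frac1{r|U'|q'}+\frac1{|U||U'|q}.
$$
This tends to zero by (B.1), so whp $X>0$. Adding $vj$ and deleting $vl$ leaves the degree of $v$ unchanged. Its energy is at most $2M(1-z-z')+o(1)$, and $z+z'>1$.

**Case $c^*=c_1$.** Put $M=2Kc$, $h=2$ and $h'=1+\delta$, and take $z$ slightly below $\sqrt{h/M}$. Mark $i\notin S$ if $N^k_{ii}\le-z$ for all $k$. Whp there are $n^{1-Mz^2/4+o(1)}$ marked nodes.

For marked pairs $e$, the events "$e$ is a non-edge and $\nu^k_e\ge z$ for all $k$" are pairwise independent. The expected number that occur is $n^{h-Mz^2+o(1)}\to\infty$, so whp one occurs. Adding that edge has energy at most $M(1-2z)+h-h'+o(1)$. At $z=\sqrt{h/M}$, this expression is
$$
(\sqrt M-\sqrt h)^2-h'+o(1).
$$
Its limit is negative because $\sqrt M$ is slightly below $\sqrt h+\sqrt{h'}$.

**Case $c^*=c_2>c_3$.** If $\beta\le1/3$, then $c_2\le\frac23(1+\sqrt\lambda)^2\le c_3$. Hence $\beta>1/3$. Repeat the preceding argument in view 1, on pairs in $S\times S^c$, with $M=2c$, $h=1+\beta$ and $h'=\lambda$. Both sides contain polynomially many marked nodes, since $Mz^2/4<(1+\beta)/4<\beta$. ∎

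## C Proof of Theorem 5.1(b)

The condition $c>c^*$ implies

$$
c>2\lambda,\qquad c>\tfrac23+2\lambda\ \text{ if }\lambda\le1,\qquad Kc>\tfrac43(2+\delta)\ge2(1+\delta). \tag{C.1}
$$

For the last claim, put $z=\sqrt{1+\delta}\in[1,\sqrt2]$. Then $Kc_1\ge\frac43(2+\delta)$ is equivalent to $(z-\sqrt2)(5z-\sqrt2)\le0$.

We also record an identity for single flips. If $h'=h-(1-\delta)$ and $t_0=\sqrt h/(\sqrt h+\sqrt{h'})$, then

$$
h-t_0(1-\delta)-t_0(1-t_0)M=\sqrt{hh'}\,\Big(1-\frac{M}{(\sqrt h+\sqrt{h'})^2}\Big). \tag{C.2}
$$

### C.1 Running Time, Step 1 and Alternating Trails

**Running time.** Steps 2 and 3 minimize linear edge costs plus convex functions of the degrees. Indeed, the cheapest choice of $m$ private edges at $j$ is found by sorting, and its cost is convex in $m$. Thus $F_j$ is a sum of infimal convolutions of convex sequences, and is convex.

To minimize such an objective with node costs $F_i$, add one unconstrained node. Join it to each $i$ by $n$ parallel edges with the nondecreasing costs $F_i(n-m)-F_i(n-m+1)$, $1\le m\le n$, and require degree $n$ at $i$. A minimum-cost subgraph of a multigraph with prescribed degree bounds can be found in polynomial time (Gabow, 1983).

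**Step 1.** A pair that is a non-edge in every view is counted only if its average noise is at least $7/8-o(1)$. This has probability at most $n^{-49Kc/64+o(1)}=o(n^{-2})$, by (C.1).

Each node lies in $O(D)$ other pairs. By independence along a star, whp only $o(D)$ of them, at every node, have average noise exceeding $1/(5K)$ in absolute value. Thus Step 1 counts the neighbors common to all views, up to $o(D)$. The count is $np^K+o(D)$ on $S$ and $(n-r)p+rp^K+o(D)$ elsewhere. Hence $\widehat S=S$ whp.

**Trails.** Compare a candidate graph with the truth. At each node, pair added edges with deleted edges as far as possible. This splits the flips into alternating trails, and all unpaired ends at a node have the same sign.

By convexity of the node costs, the change in the objective is at least the sum of the changes caused by the individual trails. It therefore suffices to show that every alternating trail increases the objective. We call a trail *open* if its ends are distinct, and *closed* otherwise. Unless stated otherwise, we use $t=1/2$ in Lemma A.3(a).

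### C.2 Step 2

**Only boundedly many private flips matter.** Suppose the shared degree of $j$ changes by at most two. Consider a minimizer in the definition of $F_j$, in one view.

Its total degree differs from the true degree by $O(1)$. Otherwise, undoing one private flip would save more in node cost than the $O(\log n)$ it could lose in edge cost. Now match its additions with its deletions as far as possible. By minimality, each matched couple has energy at most zero. Each private flip at $j$ contributes
$$
\omega:=\beta-\frac{1-\delta}2-\frac c4\le\frac\lambda2-\frac c4<0
$$
to $\Psi$. Thus $m$ couples at a common node have $\Psi=1+2m\omega$, which is negative for a large constant $m$. Whp, all these minimizers therefore involve $O(1)$ flips.

At the true shared degree, $F_j$ is at most the cost of the true private edges. So the change caused by a trail, divided by $\log n$, is at least the energy of the trail with $O(1)$ private flips attached at its ends. Node costs on $S$ are not counted in this energy.

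**Trails of bounded length $\ell$.** Put $\zeta_0=\frac{1+\delta}2-\frac{Kc}4$, which is negative by (C.1). Closed trails have $\Psi\le\ell\zeta_0<0$.

At each end of an open trail, each view has either a degree error or at least one private flip. Hence
$$
\Psi\le1+\ell\zeta_0+2K\max\{\omega,-c/8\}.
$$

If the maximum is $\omega$, then $\ell\ge1$ and $K\ge2$ give $\Psi\le(5\lambda+3\beta-1-3c)/2$. For $\lambda\le1$, this is negative by (C.1) and $\beta\le\lambda$. For $\lambda\ge1$, it is less than $(\lambda-2)/2\le0$.

If the maximum is $-c/8$ and $\ell\ge2$, then $\Psi\le2+\delta-3Kc/4<0$. For $\ell=1$ we get $\Psi\le(3+\delta-Kc)/2$, which is negative if $Kc>4$.

It remains to treat $\ell=1$ and $Kc\le4$. Here $c_3<2$, so $\lambda<0.54$. Take $t_0$ from (C.2) with $h=2$, so that $t_0\in[0.5,0.6]$. Use $t=t_0$ for a shared addition and $t=1-t_0$ for a shared deletion. By (C.1),
$$
\beta-(1-t_0)(1-\delta)\le\lambda-0.4\le0.08+0.24\lambda\le t_0(1-t_0)c/2 .
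$$
Each private flip thus contributes at most $-t_0(1-t_0)c/2$ to $\Psi$, as does each degree error. So $\Psi$ is at most (C.2) with $M=2Kc$, which is negative since $c>c_1$.

**Long trails.** A segment of length $\ell$, with no node costs counted, has $\Psi\le1+\ell\zeta_0$. For a large constant $\ell_0$, whp every segment with $\ell_0\le\ell\le2\ell_0$ therefore has energy at least $|\zeta_0|\ell$. Any longer trail can be cut into such segments. Its ends contribute at least $-C$, with $C$ independent of $\ell_0$. Thus it also increases the objective, and Step 2 is correct whp.

### C.3 Step 3

The trails now use private pairs only, so no two consecutive nodes lie outside $S$. Closed trails have $\Psi\le\ell(\lambda/2-c/4)<0$. Segments have $\Psi\le1+\ell(\lambda/2-c/4)$, so long trails are handled as before.

An open trail has $\mu=2\ell+2$, and

$$
\Psi\le\begin{cases}1+m\lambda-(2m+1)c/4,&\ell=2m,\\ (1+\beta+\lambda)/2+m\lambda-(m+1)c/2,&\ell=2m+1.\end{cases} \tag{C.3}
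$$

Both bounds decrease in $m$. For $\ell=1$, we instead use (C.2) with $h=1+\beta$ and $M=2c$, which is negative since $c>c_2$. The bound (C.3) is negative in the following cases.

- For $\ell=3$, it is $(1+\beta+3\lambda)/2-c$. This is negative by $\beta\le\min\{1,\lambda\}$, (C.1) and $c>c_3$.
- For $\ell=2$ and $\lambda\ge1$, it is negative since $c>c_3$.
- For $\ell=6$ and $\lambda<1$, it is negative by (C.1).
- For $\ell=4$ and $\frac19\le\lambda<1$, it is less than $(1-10\sqrt\lambda+7\lambda)/6\le0$.

The remaining cases are $\ell=2$ with $\lambda<1$, and $\ell=4$ with $\lambda<1/9$. An open trail of length $2m$ has energy $(2m+1)c-G+o(1)$, and one of its end edges is a deletion. Write $G=G_1+G_2$, where $G_1$ comes from that edge and its end node.

The expected number of such end pieces is at most $n^{\lambda+o(1)}$. The expected number of admissible trails is at most $n^{1+m\lambda+o(1)}$. For fixed $a\in[0,1]$, Lemma A.1(a) and union bounds give whp
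$$
G_1\le\sqrt{6c\lambda}+o(1),\qquad aG_1+G_2\le\sqrt{2c(3a^2+4m-1)(1+m\lambda)}+o(1).
$$

For $m=1$, take $a=\sqrt\lambda$. Then $G\le\sqrt{6c}\,(1+\sqrt\lambda)+o(1)$, which is below $3c$ because $c>c_3$.

For $m=2$, take $a=0$ and use $\sqrt{1+2\lambda}\le1+\sqrt\lambda/3$. Then $G\le3.75\sqrt c\,(1+\sqrt\lambda)+o(1)$, whereas $5c>4\sqrt c\,(1+\sqrt\lambda)$.

Every trail thus has positive energy. ∎

## D Proof of Theorem 5.2

### D.1 Optimality Conditions

Rescale $\widehat L^k$ and $V$ by $2\gamma_1/|g'(D)|$. Call the rescaled weights $u^k_{ij}$ and degrees $m^k_i$. Up to a positive factor and an additive constant, (3.1) becomes
$$
\sum_k\Big[\sum_{i<j}\big(\tfrac12(u^k_{ij})^2-Y^k_{ij}u^k_{ij}\big)+\sum_i\big(\sigma^k_im^k_i-b\log m^k_i\big)\Big]+\rho\sum_i\|V_i\|.
$$
Here $b=\gamma_1\gamma_2/g'(D)^2$ and $\rho=\gamma_3/(2|g'(D)|)$. With $\sigma=1/(2\kappa)\ge n/C$,
$$
\sigma^k_i=\sigma+\tfrac12(p-T^k_{ii})=\sigma-\tfrac12(\deg^k_i-D)+O(\log n).
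$$

The KKT conditions give a symmetric multiplier $\Lambda$ with $\|\Lambda_i\|\le\rho$ for all $i$, and

$$
u^k_{ij}=(Y^k_{ij}+a^k_i+a^k_j\mp\Lambda_{ij})_+,\qquad a^k_i=\frac b{m^k_i}-\sigma^k_i\pm\frac{\Lambda_{ii}}2. \tag{D.1}
$$

The upper signs refer to $k=1$. If $\rho>0$, then $V_i=-\eta_i\Lambda_i$ with $\eta_i=\|V_i\|/\rho$, and $\|\Lambda_i\|=\rho$ whenever $\eta_i>0$. Therefore

$$
\Delta_{ij}:=u^1_{ij}-u^2_{ij}=(\eta_i+\eta_j)\Lambda_{ij},\qquad m^1_i-m^2_i=-2\eta_i\Lambda_{ii}. \tag{D.2}
$$

Set $\Delta_{ii}=0$ and $|\Delta|^2=\sum_{i<j}\Delta_{ij}^2$. Define
$$
e_i=a^1_i-a^2_i,\qquad s_i=\tfrac12(a^1_i+a^2_i),\qquad \zeta_{ij}=Y^1_{ij}-Y^2_{ij},\qquad \zeta_{ii}=2(\sigma^1_i-\sigma^2_i).
$$
By independence along stars, whp $\sum_j(Y^k_{ij}-A^k_{ij})^2=O(n/\log n)$ in every row. Thus $\|\zeta_i\|=O(\sqrt{n\log n})$ for all $i$. For $i\notin S$ we have $\|\zeta_i\|=o(\rho_0)$, where $\rho_0=\sqrt n/\log^{1/4}n$.

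Let $\rho\ge\rho_0$. Apply $(x_+-x'_+)^2\le(x_+-x'_+)(x-x')$ to (D.1) and sum over pairs. This gives $|\Delta|^2\le\sum_iR_i$, where
$$
R_i=\eta_i\sum_{j\ne i}\Lambda_{ij}(\zeta_{ij}-2\Lambda_{ij})+e_i(m^1_i-m^2_i).
$$
Since $b/m$ decreases in $m$, (D.1) and (D.2) give

$$
R_i\le\eta_i\big(\langle\Lambda_i,\zeta_i\rangle-2\|\Lambda_i\|^2\big)\le\eta_i\rho\,(\|\zeta_i\|-2\rho). \tag{D.3}
$$

Since $\eta_i|\Lambda_{ij}|\le|\Delta_{ij}|$, we also have $R_i\le(C+|e_i|)\sqrt n\,\|\Delta_i\|$. Using this bound on $S$ and (D.3) elsewhere yields

$$
|\Delta|^2+\rho^2\sum_{i\notin S}\eta_i\le C\Big(1+\max_{v\in S}|e_v|\Big)\sqrt{rn}\,|\Delta|. \tag{D.4}
$$

### D.2 Proof of Part (a)

Choose $\varepsilon>0$ such that $z=\frac12+3\varepsilon$ satisfies $\gamma:=2cz^2<2$. Let $U_-$ and $U_+$ consist of the nodes outside $S$ with $\deg^1_i\le D-\sqrt n$ and $\deg^1_i\ge D+\sqrt n$, respectively. Both have size $\Theta(n)$ whp, by the central limit theorem and Chebyshev's inequality.

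The following properties hold whp. None involves the hyperparameters.

**(P1)** Every node set of size $\Theta(n)$ spans $\Theta(n^2)$ edges and $\Theta(n^2)$ non-edges. This follows from the bound on $\|A^1-pJ\|$.

**(P2)** After removing any $n^{o(1)}$ nodes, $U_-$ contains an edge with $\bar Y\le\frac12-2\varepsilon$, and $U_+$ contains a non-edge with $\bar Y\ge\frac12+2\varepsilon$.

Indeed, by pairwise independence, $n^{2-\gamma+o(1)}$ edges in $U_-$ have $\nu^1,\nu^2\le-z$. By independence along stars, each node meets at most $n^{\max\{0,1-\gamma\}+o(1)}$ of them. Non-edges are treated in the same way.

**(P3)** For every $x\in\mathbb R^n$, all but $O(\log n)$ nodes $i$ satisfy $|\sum_j(A^1_{ij}-p)\psi(x_j)|\le\varepsilon pn/8$ for all nondecreasing $\psi:\mathbb R\to[0,1]$.

To see this, sort the nodes by $x$. The vector $(\psi(x_j))_j$ is a convex combination of indicators of final segments. Each segment is within $\varepsilon pn/16$ elements of one of $O(1)$ chosen segments $W$. For each of these, $\|(A^1-pJ)\mathbf 1_W\|^2=O(n^2\log n)$, so only $O(\log n)$ coordinates exceed $\varepsilon pn/16$ in absolute value.

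Now suppose that some $b,\rho,\tau$ recover the graphs, with $\tau$ on the scale of $u$.

**Claim 1.** *If $\rho\ge\rho_0$, then $\sum_j|\Delta_{ij}|=o(n)$ for all but $n^{o(1)}$ nodes $i$.*

Recovery requires $\Delta\ne0$, so (D.3) gives $\rho=O(\sqrt{n\log n})$. Let $v\in S$ with $e_v\ge0$; the other sign is symmetric. There are $\Theta(n)$ nodes $j\notin S$ with $A^1_{vj}=0$ and $A^2_{vj}=1$. Each has $\Delta_{vj}<0$, so
$$
\zeta_{vj}+e_v+e_j<2\Lambda_{vj}<0,
$$
and hence $e_j\le C-e_v$.

These nodes span $\Theta(n^2)$ shared edges $jl$. Both weights are positive on such an edge, so
$$
\Delta_{jl}+2\Lambda_{jl}=\zeta_{jl}+e_j+e_l\le C-2e_v .
$$
Taking Euclidean norms gives $|e_v|\le C(\sqrt{\log n}+|\Delta|/n)$. Since $r=o(n)$, (D.4) now gives $|\Delta|^2\le Crn\log n$. Thus all but $Cr\log^2n$ rows have $\|\Delta_i\|^2\le n/\log n$, which proves the claim.

**Claim 2.** *Outside a set of $n^{o(1)}$ nodes, $s_i\le s_l+\varepsilon$ for all $i\in U_-$ and $l\in U_+$.*

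If $\rho<\rho_0$, fix $k$ and take $x=a^k$ and $Z=Y^k\mp\Lambda$. If $\rho\ge\rho_0$, take $x=s$ and $Z=\bar Y$. Discard the exceptional nodes of (P3) and Claim 1. For $w\in\{i,l\}$, let
$$
H_w(t)=\sum_{j\notin\{i,l\}}(Z_{wj}+t+x_j)_+ .
$$
Then $m^k_w-u^k_{il}=H_w(x_w)+o(n)$. In the second case this holds for both $k$, because $(\bar Y_{wj}+s_w+s_j)_+$ lies between $u^1_{wj}$ and $u^2_{wj}$.

In both cases, $\sum_{j\ne w}|Z_{wj}-A^1_{wj}|=o(n)$. Applying (P3) with $\psi(x)=(1+t+x)_+-(t+x)_+$ gives
$$
\sup_t|H_i(t)-H_l(t)|\le\varepsilon pn/4+o(n).
$$
By recovery, at least $(p-o(1))n$ terms of $H_l(x_l)$ are positive. Thus $x_i>x_l+\varepsilon$ would give $H_i(x_i)\ge H_l(x_l)+\varepsilon pn/2$, and hence $m^k_i>m^k_l$.

However, $\sigma^k_i-\sigma^k_l\ge(1-o(1))\sqrt n$. In the first case, the diagonal terms of $\Lambda$ in (D.1) are $o(\sqrt n)$. In the second, they cancel in $s$. So (D.1) gives $x_i<x_l$, a contradiction. Averaging over $k$ in the first case proves the claim.

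Finally, take an edge $ii'$ and a non-edge $ll'$ from (P2) that avoid the exceptional nodes. By recovery, (D.1) and Claim 2,
$$
\tau<\tfrac12(u^1_{ii'}+u^2_{ii'})=\bar Y_{ii'}+s_i+s_{i'}<\bar Y_{ll'}+s_l+s_{l'}\le\tfrac12(u^1_{ll'}+u^2_{ll'})\le\tau .
$$
This is a contradiction. ∎

### D.3 Proof of Part (b)

Take $b=\sigma n(2+p)$ and $\rho=\rho_0$. We first drop the constraints $u\ge0$, which removes the positive parts in (D.1) and leaves (D.2)–(D.4) valid. We will show that the resulting weights are positive, so the two programs have the same solutions.

**The variables $a^k_i$.** Fix $k$, put $x_i=a^k_i-1$, and let $\bar x$ be their mean. Summing (D.1) over $j$ gives
$$
m^k_i=n(2+p)+(n-2)x_i+n\bar x+o(n).
$$
The second equation in (D.1) shows that $m^k_i\le n(2+p)+o(n)$ if $x_i\ge0$, and $m^k_i\ge n(2+p)-o(n)$ if $x_i\le0$. Apply this at the largest $x_i$ if $\bar x\ge0$, and at the smallest otherwise. We obtain $\bar x=o(1)$, and then $x_i=o(1)$ uniformly. In particular, $e_i=o(1)$. We also have

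$$
(2+\eta_i+\eta_j)\Lambda_{ij}=\zeta_{ij}+e_i+e_j\qquad(i\ne j). \tag{D.5}
$$

**Unperturbed nodes.** By (D.4), $\sum_{i\notin S}\eta_i\le Cr\sqrt{\log n}$. Thus $W=\{i\notin S:\eta_i\le1/\log n\}$ omits only $n^{o(1)}$ nodes. By (D.5), summing over ordered pairs,
$$
2(|W|-2)\sum_{i\in W}e_i^2\le\sum_{i\ne j\in W}(e_i+e_j)^2\le(4+o(1))|W|\rho^2 .
$$
Hence $\|e\|\le(\sqrt2+o(1))\rho$.

Suppose that $j\notin S\cup W$. By (D.5), $\eta_i|\Lambda_{ij}|\le C\min\{\eta_i,1\}$. Summing the first equation of (D.2) over $i$ and using the second therefore gives
$$
\Big|\sum_{i\ne j}\Lambda_{ij}\Big|\le2\rho+\frac1{\eta_j}\sum_{i\ne j}\eta_i|\Lambda_{ij}|\le3\rho .
$$
Multiplying (D.5) by $\Lambda_{ij}$ and summing, we get
$$
2\sum_{i\ne j}\Lambda_{ij}^2\le\rho(\|\zeta_j\|+\|e\|)+3\rho|e_j|\le(\sqrt2+o(1))\rho^2 .
$$
Moreover, $e_j+\zeta_{jj}/2=b(1/m^1_j-1/m^2_j)+\Lambda_{jj}$. The two terms on the right have the same sign by (D.2), so $|\Lambda_{jj}|=O(r+\log n)$. It follows that $\|\Lambda_j\|<\rho$, which contradicts $\eta_j>0$. Therefore $\eta_j\le1/\log n$ for all $j\notin S$.

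**Perturbed nodes.** Each $v\in S$ has $|\zeta_{vj}|\ge1/2$ for $\Theta(n)$ nodes $j\notin S$. By (D.5), $\rho\ge\sqrt n/(C(3+\eta_v))$. Thus $\eta_v\to\infty$ uniformly, which proves the statement about $V$.

**Recovery.** Equations (D.1), (D.2) and (D.5) now give, uniformly,
$$
u^k_{ij}=2+o(1)+\begin{cases}\bar Y_{ij},&ij\text{ shared},\\ Y^k_{ij},&ij\text{ private}.\end{cases}
$$
Since $c>4$, we can choose $z<1/2$ with $cz^2>1$. Consider the averaged noise on shared pairs and the single-view noise on private pairs. By Lemma A.1(a), the probability that any of these exceeds $z$ in absolute value is at most
$$
n^{2-2cz^2+o(1)}+n^{1-cz^2+o(1)}=o(1).
$$
Hence whp all weights are positive, and the cutoff $5/2$ on the scale of $u$ recovers both graphs. ∎
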